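# Optimal variance reducing stochastic methods for sparse regularized risk minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study the minimization of an average of $n$ convex losses plus a convex regularizer when the solution is sparse, in the sense that its $\ell_1$ norm is at most $B$. Up to logarithmic factors, we determine how many queries to the losses a randomized method needs in high dimension, with and without access to their proximal operators. For $G$-Lipschitz losses, a new variance reducing (VR) method, Steiner-SAGA, reaches accuracy $\epsilon$ with $\tilde{\mathcal O}(n+GB/\epsilon)$ subgradients. The second term contains no power of $n$ or of the dimension, whereas accelerated VR methods pay a factor $\sqrt n$ and need proximal operators. With those operators, the cost falls to $\tilde{\mathcal O}(n+(nGB/\epsilon)^{2/3})$ at high accuracy. For $L$-smooth losses it is $\tilde{\mathcal O}(n+(n^2LB^2/\epsilon)^{1/3})$. We prove that the best of these bounds and the classical Euclidean ones is optimal among all randomized algorithms. As a side result, we show that Prox2-SAGA is not accelerated for any constant step size.

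**Keywords** Variance reduction · Proximal operator · Sparsity · Oracle complexity · Steiner point

## 1 Introduction

Regularized empirical risk minimization is the problem

$$\min_{x\in\mathbb R^d}F(x)=f(x)+h(x),\qquad f(x)=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$

where the losses $f_i$ and the regularizer $h$ are convex.

Liu et al. (2019) proposed Prox2-SAGA for (1). Each iteration applies the proximal operator of one loss as well as that of $h$. They aimed at acceleration for smooth losses and at a VR method that remains effective for non-smooth ones. On sparse SVMs, they observed that Prox2-SAGA keeps converging where the subgradient-based Prox-SAGA stalls.

Existing theory supports the use of a second proximal operator. Suppose that the losses are $G$-Lipschitz and a solution satisfies $\|x^*\|_2\le R$. Subgradient methods need $(GR/\epsilon)^2$ queries. Proximal methods need only about $n+\sqrt n\,GR/\epsilon$, and this cannot be improved (Woodworth and Srebro 2016).

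These bounds ignore the purpose of the regularizer. Both test problems of Liu et al. have an $\ell_1$ penalty, while the hard instances behind the lower bounds have dense solutions. Is the second proximal operator still needed when $\|x^*\|_1\le B$? Are the accelerated rates still the best possible? Table 1 answers both questions.

**Table 1** Query complexity in high dimension, up to logarithmic factors. The first two rows assume $\epsilon\le GR/(4\sqrt n)$, the range in which variance reduction matters.

| Losses and oracle | Only $R$ is given | $R$ and $B$ are given (this paper) |
|---|---|---|
| Lipschitz, first-order | $(\frac{GR}{\epsilon})^2$ | $n+\min\{(\frac{GR}\epsilon)^2,\ \frac{GB}\epsilon\}$ |
| Lipschitz, proximal | $n+\frac{\sqrt nGR}\epsilon$ | $n+\min\{\frac{\sqrt nGR}\epsilon,\ \frac{GB}\epsilon,\ (\frac{nGB}\epsilon)^{2/3}\}$ |
| Smooth, either oracle | $n+(\frac{nLR^2}\epsilon)^{1/2}$ | $n+\min\{(\frac{nLR^2}\epsilon)^{1/2},\ (\frac{n^2LB^2}\epsilon)^{1/3}\}$ |

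Our contributions are the following.

- We give a VR method for non-smooth losses that uses only values and subgradients. If the solution has $s$ nonzero entries, it replaces $\sqrt n$ in the best proximal bound by $\sqrt s$.
- We prove upper and lower bounds for every entry of the last column. In particular, if $n\ge B^2/R^2$ and $\epsilon\ge GB/n^2$, the proximal operators of the losses save at most logarithmic factors. Below that accuracy they improve the exponent of $1/\epsilon$ from $1$ to $2/3$.
- We show that Prox2-SAGA can diverge at the step sizes that acceleration would require.

The results count queries to the losses. Our methods solve auxiliary convex programs between queries, so we claim no improvement in arithmetic cost.

## 2 Definitions and assumptions

### 2.1 Definitions

The norm $\|\cdot\|$ is Euclidean, and $\iota_P$ is the indicator function of a set $P$. The proximal operator $\mathrm{prox}^\gamma_\varphi(x)$ is the minimizer of $\varphi(u)+\|u-x\|^2/(2\gamma)$. The minimum value is the Moreau envelope $\varphi^\gamma(x)$. For closed convex $\varphi$, the envelope is convex and $1/\gamma$-smooth, with gradient $(x-\mathrm{prox}^\gamma_\varphi(x))/\gamma$. If $\varphi$ is $G$-Lipschitz, then $0\le\varphi-\varphi^\gamma\le\gamma G^2/2$.

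A *tangent* of $\varphi$ at $x$ is an affine function $\varphi(x)+\langle v,\cdot-x\rangle$ with $v\in\partial\varphi(x)$.

Let $0<R\le B$ and $K=\{x:\|x\|\le R,\ \|x\|_1\le B\}$. Throughout, $\xi$ is a standard Gaussian vector. The Gaussian width of a nonempty compact set $P$ is $w(P)=\mathbb E\max_{x\in P}\langle\xi,x\rangle\ge0$. We write

$$w=w(K)\le B\sqrt{2\log(2d)}.\tag{2}$$

A *model* is a proper closed convex function $M$ whose domain lies in $K$. For a parameter $\nu>0$, set

$$V_M(\xi)=\min_x\{M(x)-\nu\langle\xi,x\rangle\}.$$

This function is concave and Lipschitz. Hence, for almost every $\xi$, the minimizer $x_M(\xi)$ is unique and equals $-\nabla V_M(\xi)/\nu$. The *Steiner point* and the *potential* of $M$ are

$$\mathrm{St}(M)=\mathbb E\,x_M(\xi),\qquad\Psi(M)=\mathbb E\,V_M(\xi).$$

Note that $\Psi(M)\le M(u)$ for every $u$, and $\Psi(\iota_P)=-\nu w(P)$. The point $\mathrm{St}(P):=\mathrm{St}(\iota_P)$ does not depend on $\nu$.

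### 2.2 Assumptions

Each $f_i$ is convex on $\mathbb R^d$. Either all losses are $G$-Lipschitz or all are $L$-smooth, in the Euclidean norm. The regularizer $h$ is proper, closed and convex, with closed domain. The function $F$ has a minimizer $x^*\in K$, with value $F^*$. The algorithm knows $h$, $R$, $B$ and the constant $G$ or $L$.

A *first-order query* $(i,x)$ returns $f_i(x)$ and a subgradient chosen by the oracle. A *proximal query* $(i,x,\gamma)$ also returns $\mathrm{prox}^\gamma_{f_i}(x)$. The *query complexity* is the least number of queries with which some randomized algorithm guarantees $\mathbb EF(x)-F^*\le\epsilon$ on every instance. The notation $\tilde{\mathcal O}$ hides logarithms of the problem parameters, including $d$.

## 3 Related work

### 3.1 Variance reducing stochastic methods

SAGA (Defazio et al. 2014) stores one gradient per loss, and MISO (Mairal 2015) stores one surrogate function per loss. Point-SAGA (Defazio 2016) and Prox2-SAGA obtain their stored vectors from proximal operators.

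We use three published upper bounds for (1).

- Regularized dual averaging needs $\mathcal O((GR/\epsilon)^2)$ subgradients (Xiao 2010).
- Katyusha needs $\tilde{\mathcal O}(n+\sqrt{nLR^2/\epsilon})$ gradients (Allen-Zhu 2017).
- With a $\Lambda$-strongly convex regularizer, Prox-SVRG halves the expected objective gap using $\mathcal O(n+L/\Lambda)$ gradients (Xiao and Zhang 2014).

Woodworth and Srebro (2016) proved the optimality of the accelerated rates over Euclidean balls in high dimension. Faster algorithms are known for certain linear models with $d\ll n$ (Agarwal et al. 2017). Our results allow general losses and $d\gg n$.

### 3.2 Exploiting the geometry of the domain

Guzmán (2015) asked whether a single function with Euclidean regularity can be minimized faster over an $\ell_1$ ball than over a Euclidean ball. Bullins et al. (2026) treat the Lipschitz version of this question. We claim no novelty for the single-function rates $1/k$ and $1/k^3$ contained in our bounds. Our subject is the dependence on $n$ and the value of the proximal oracle.

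The stability of Steiner points of nested sets is due to Bubeck et al. (2020), and Sellke (2020) introduced Steiner points of functions. The potential $\Psi$ is standard in the analysis of perturbed-leader algorithms (Abernethy et al. 2014). We also borrow the use of predictable terms from Rakhlin and Sridharan (2013). Regret bounds that charge the absolute losses of the comparator are familiar from multiplicative weights (Arora et al. 2012).

## 4 Algorithm

Algorithm 1 treats Lipschitz losses. It keeps a table of tangents $\ell_i\le f_i$, and its only free parameter is the budget $N$.

**Algorithm 1** Steiner-SAGA

**Input:** an integer $N\ge\max\{n,2\}$.

Set $\nu=20G\sqrt{\log N}$, and fill the table with tangents at $0$. Run $\lceil\log_{3/2}n\rceil$ stages of length $m=n$, then one stage of length $m=N$. Each stage inherits the table, sets $M^0=\iota_K$, and performs the following steps for $k=1,\dots,m$.

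1. Set $\hat M^k=M^{k-1}+h+\frac1n\sum_i\ell_i^k$ and $x^k=\mathrm{St}(\hat M^k)$.
2. Draw $j$ uniformly. Let $\ell_j^{k+1}$ be a tangent of $f_j$ at $x^k$, and keep the other entries.
3. Set $\delta^k=\ell_j^{k+1}-\ell_j^k$ and $M^k=\hat M^k+\delta^k+\frac14|\delta^k|$.

**Output:** the average $\bar x$ of the points $x^k$ of the last stage.

For smooth losses, put $\Lambda=L/n$ and

$$\Phi(y)=\min_{u\in K}\Big\{F(u)+\frac\Lambda2\|u-y\|^2\Big\}.\tag{3}$$

This envelope is convex and $\Lambda$-smooth, and $0\le\Phi(y)-F^*\le\frac\Lambda2\|y-x^*\|^2$. A *$\zeta$-tangent* at $y\in K$ is an affine function $a_y$ such that

$$a_y(z)\le\Phi(z)\le a_y(z)+\frac\Lambda2\|z-y\|^2+\zeta\qquad(z\in K).\tag{4}$$

Algorithm 2 reduces the gap of $\Phi$ by a constant factor.

**Algorithm 2** One phase of the level method

**Input:** $x_{\rm in}\in K$ and $\Delta\ge\Phi(x_{\rm in})-F^*$.

Set $\alpha=\min\{1,(\Delta/(\Lambda w^2))^{1/3}\}$ and $\zeta=\alpha\Delta/16$. Initialize $x=x_{\rm in}$, $P=K$ and $z=\mathrm{St}(K)$, and fix the level $l=a_x(x)-\Delta/2$. Repeat the following steps.

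1. Set $y=(1-\alpha)x+\alpha z$ and replace $P$ by $P\cap\{a_y\le l\}$. If $P$ is empty, return $x_{\rm in}$.
2. Set $z'=\mathrm{St}(P)$. If $\Lambda\alpha\|z'-z\|^2\le\Delta/8$, call the step *serious* and replace $x$ by $(1-\alpha)x+\alpha z'$.
3. Set $z=z'$. After $\lceil2/\alpha\rceil$ serious steps, return $x$.

## 5 Connection with other methods

### 5.1 Connection with SAGA and level methods

The slope of $\frac1n\sum_i\ell_i^k+\delta^k$ is the SAGA estimator. Standard analyses bound its error through $\|\nabla\delta^k\|^2$. For non-smooth losses this quantity need not vanish, because tangents on opposite sides of a kink at $x^*$ have different slopes. Their *values* at $x^*$ do agree. Algorithm 1 is designed so that its error depends only on $|\delta^k(x^*)|$, which the table can reduce without smoothness.

Algorithm 2 combines known ideas. It is the accelerated level method of Lan (2015), with Steiner points in place of projections, applied to an envelope as in Catalyst (Lin et al. 2015).

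### 5.2 Relation to Prox2-SAGA

With its table scaled by the step size $\gamma$ and $\bar g=\frac1n\sum_ig_i$, Prox2-SAGA reads

$$x=\mathrm{prox}^\gamma_h(y),\quad u=2x-y+g_j-\bar g,\quad g_j^+=u-\mathrm{prox}^\gamma_{f_j}(u),\quad y^+=x-\bar g+g_j-g_j^+.$$

Remark 1 of Liu et al. (2019) asserts, without proof, a complexity of order $n+\sqrt{nL/\mu}$. The next result shows that the state $(y,g)$ cannot converge at that rate. It is not used in the later sections.

**Proposition 1** *Let $n=20$. There is an absolute constant $C$ such that, for all $L\ge\mu>0$ and $\gamma>0$, there are $L$-smooth, $\mu$-strongly convex quadratic losses, a convex $h$ and an initial state for which the fixed point is zero and*

$$\limsup_k\big(\mathbb E\|(y^k,g^k)\|^2\big)^{1/k}\ge1-C\mu/L.$$

*If $C/L\le\gamma\le1/(C\mu)$, the left-hand side can be made larger than one.*

*Proof* Work in $\mathbb R^{10}\times\mathbb R$, and let $h$ be the indicator of $\mathbb R^{10}\times\{0\}$. Put $\theta=1/10$ and $c=\sqrt{1-\theta^2}$. Index the losses by $j=(i,\sigma)\in\{1,\dots,10\}\times\{\pm1\}$, and set

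$$a_j=(\sigma\theta e_i,c),\qquad f_j(x)=\frac\mu2\|x\|^2+\frac{L-\mu}2\langle a_j,x\rangle^2.$$

The iteration is linear. As $\gamma\mu\to0$ and $\gamma L\to\infty$, the operator $\mathrm{prox}^\gamma_{f_j}$ tends to $I-a_ja_j^T$.

Consider this limiting iteration on the invariant subspace $g_j=t_ja_j$. Write $y=(x,p)$, and let $\bar g_0$ be the last coordinate of $\bar g$. Set

$$v_i=t_{(i,+)}-t_{(i,-)},\quad b=-c(p+\bar g_0),\quad\hat x=x-\theta v/20,\quad\omega=\sigma\theta\hat x_i+b.$$

Substitution gives

$$x^+=\hat x-\sigma\theta\omega e_i,\qquad v^+=v+\sigma\omega e_i,\qquad b^+=\beta\omega,\qquad\beta=\tfrac{19}{20}c^2.$$

The form $W=\|x\|^2+\frac12\|v\|^2-\theta\langle x,v\rangle+4b^2$ is positive definite. Let $A=\frac12+2\theta^2+4\beta^2>4.05$. Using $\mathbb E\omega^2=\theta^2\|\hat x\|^2/10+b^2$, we obtain

$$\mathbb EW^+-W=\frac{\theta^2}{10}\Big[(A-3)\|\hat x\|^2+\theta\langle\hat x,v\rangle+\frac{19}{40}\|v\|^2\Big]+(A-4)b^2.$$

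The right-hand side is also positive definite, so $\mathbb EW$ grows geometrically. The linear map that propagates the second moments of the state therefore has spectral radius above one. By continuity, the same holds for $C_0/L\le\gamma\le1/(C_0\mu)$, where $C_0$ is an absolute constant. Rank-one matrices span the symmetric matrices, so some initial state exhibits this growth.

For the remaining step sizes take $d=1$ and $h=0$. If $\gamma<C_0/L$, the losses $f_i=\mu x^2/2$ give $\mathbb Ex^+=x/(1+\gamma\mu)$. If $\gamma>1/(C_0\mu)$, the losses $f_i=Lx^2/2$ give

$$\mathbb E(g_1-g_2)^+=\Big(1-\frac1{n(1+\gamma L)}\Big)(g_1-g_2).$$

Both factors are at least $1-C_0\mu/L$, so $C=2C_0$ suffices. □

## 6 Theory

### 6.1 Preliminaries

**Lemma 1** (Stability) *For models $M,M'$, let $D=V_{M'}-V_M$. For every $\rho>0$,*

$$\nu\|\mathrm{St}(M')-\mathrm{St}(M)\|\le\rho\,\mathbb E|D|+e^{-\rho^2/4}(\mathbb ED^2)^{1/2}.$$

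*Proof* Gaussian integration by parts gives $\nu\,\mathrm{St}(M)=-\mathbb E[\xi V_M(\xi)]$, so the left-hand side equals $\|\mathbb E[D\xi]\|$. For a unit vector $e$, the variable $Z=\langle e,\xi\rangle$ satisfies

$$|\mathbb E[DZ]|\le\rho\,\mathbb E|D|+\mathbb E\big[|D|(|Z|-\rho)_+\big].$$

The normal density at $t+\rho$ is at most $e^{-\rho^2/2}$ times its value at $t\ge0$. Hence $\mathbb E(|Z|-\rho)_+^2\le e^{-\rho^2/2}$, and Cauchy–Schwarz finishes the proof. □

The second part of the next lemma is the key step. It bounds an affine function at the point chosen *before* that function is revealed, with a negligible error.

**Lemma 2** (Growth of the potential) *Let $M$ and $M'=M+\varphi$ be models, where $\varphi$ is proper, closed and convex.*

1. *We have $\Psi(M')-\Psi(M)\ge\mathbb E\varphi(x_{M'}(\xi))\ge\varphi(\mathrm{St}(M'))$.*
2. *Suppose that $\varphi=\delta+\frac14|\delta|$, where $\delta$ is affine and $2G$-Lipschitz, and $|\delta|\le4GR$ on $K$. If $\nu=20G\sqrt{\log N}$ with $N\ge2$, then*

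$$\Psi(M')-\Psi(M)\ge\delta(\mathrm{St}(M))-GR/N.$$

*Proof* Write $x'=x_{M'}(\xi)$ and $D=V_{M'}-V_M$. Testing each minimum at the other minimizer gives

$$\varphi(x')\le D\le\varphi(x_M(\xi)).\tag{5}$$

The first part follows from (5) and Jensen's inequality.

In the second part, (5) implies

$$|D|\le5GR,\qquad|D|\le\big(D-\varphi(x')\big)+\tfrac54|\delta(x')|.$$

Apply Lemma 1 with $\rho=2\sqrt{\log N}\ge1$, so that $\nu=10G\rho$. Since $\delta$ is affine, $\delta(\mathrm{St}(M'))=\mathbb E\delta(x')$. Therefore

$$\begin{aligned}\delta(\mathrm{St}(M))&\le\mathbb E\delta(x')+\tfrac15\mathbb E|D|+GR/N\\&\le\mathbb E\varphi(x')+\tfrac15\mathbb E[D-\varphi(x')]+GR/N\\&\le\mathbb ED+GR/N.\qquad\square\end{aligned}$$

We measure the quality of the table by

$$A^k=\sum_{i=1}^n\big(f_i(x^*)-\ell_i^k(x^*)\big)\ge0.$$

**Lemma 3** (One stage) *Let $\Gamma=\nu w+GR$. Conditionally on its initial table, each stage of Algorithm 1 satisfies*

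$$\sum_{k=1}^m\mathbb E[F(x^k)-F^*]+\frac34\mathbb EA^{m+1}\le\frac12A^1+\Gamma.\tag{6}$$

*Proof* Every table entry is a tangent at a point of $K$, so $0\le f_i-\ell_i^k\le4GR$ on $K$. Thus $\delta^k$ meets the conditions of Lemma 2. Apply the first part of that lemma to step 1 and the second part to step 3:

$$\Big(h+\frac1n\sum_i\ell_i^k+\delta^k\Big)(x^k)\le\Psi(M^k)-\Psi(M^{k-1})+GR/N.$$

The point $x^k$ is chosen before $j$, and $\ell_j^{k+1}(x^k)=f_j(x^k)$. So the conditional expectation of the left-hand side is $F(x^k)$. Sum over $k$, and use $\Psi(M^m)\le M^m(x^*)$, $\Psi(M^0)=-\nu w$ and $m\le N$. This gives

$$\sum_k\mathbb EF(x^k)\le\mathbb EM^m(x^*)+\Gamma.\tag{7}$$

For the index $j$ drawn at step $k$, put

$$a_k=f_j(x^*)-\ell_j^k(x^*),\qquad b_k=f_j(x^*)-\ell_j^{k+1}(x^*).$$

Both are nonnegative, and $\delta^k(x^*)=a_k-b_k=A^k-A^{k+1}$. The conditional expectation of $\frac1n\sum_i\ell_i^k(x^*)+a_k$ is $f(x^*)$. Hence

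$$\begin{aligned}\mathbb EM^m(x^*)-mF^*&\le\sum_k\mathbb E\Big[-b_k+\frac{a_k+b_k}4\Big]\\&=-\frac12\sum_k\mathbb Ea_k+\frac34\big(A^1-\mathbb EA^{m+1}\big).\end{aligned}$$

Since $m\ge n$, each index is drawn at least once with probability at least $1/2$. Its first draw contributes its initial error to $\sum_ka_k$. Thus $\sum_k\mathbb Ea_k\ge A^1/2$, and (7) yields (6). □

**Lemma 4** (Evaluating the envelope) *Suppose that the losses are $L$-smooth and $y\in K$. With $\tilde{\mathcal O}(n)$ first-order queries, one can solve (3) to expected error $\eta$, or compute a $\zeta$-tangent with failure probability at most $p$. The cost is logarithmic in $1/\eta$, $1/\zeta$ and $1/p$.*

*Proof* Regard $h+\iota_K+\frac\Lambda2\|\cdot-y\|^2$ as the regularizer. One proximal gradient step from $y$ with step size $1/L$ has error at most $2LR^2$. Since $L/\Lambda=n$, Prox-SVRG then halves the expected error with every $\mathcal O(n)$ queries.

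By Markov's inequality, we can obtain a point $u$ with error at most $\eta$ with probability $1-p$. Strong convexity gives $\|\Lambda(y-u)-\nabla\Phi(y)\|\le\sqrt{2\Lambda\eta}$. On $K$, the affine function

$$F(u)+\tfrac\Lambda2\|u-y\|^2+\langle\Lambda(y-u),\cdot-y\rangle$$

is therefore within $\eta+2R\sqrt{2\Lambda\eta}$ of the tangent of $\Phi$ at $y$. Choose $\eta$ to make this at most $\zeta/2$, and subtract $\zeta/2$. □

### 6.2 Main results

**Theorem 1** (Non-smooth case) *For $G$-Lipschitz losses, Algorithm 1 makes $N+n(1+\lceil\log_{3/2}n\rceil)$ first-order queries, and*

$$\mathbb EF(\bar x)-F^*\le\frac{60\,Gw\sqrt{\log N}+4GR}{N}.$$

*In particular, $\tilde{\mathcal O}(n+GB/\epsilon)$ queries suffice for accuracy $\epsilon$.*

*Proof* The initial table error is at most $2nGR$. By (6), each stage gives $\mathbb EA^{m+1}\le\frac23A^1+\frac43\Gamma$. The last stage therefore starts with expected table error at most $2GR+4\Gamma$. Applying (6) to that stage and using convexity,

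$$N\,\mathbb E[F(\bar x)-F^*]\le GR+3\Gamma=3\nu w+4GR.$$

The query bound follows from (2). □

**Remark 1** Steiner points require no queries, and sampling them is enough. Replace $x^k$ by the average of $N^2$ independent copies of $x_{\hat M^k}(\xi)$. Jensen's inequality preserves the use of Lemma 2 in step 1. In step 3, the sampling error has mean norm at most $R/N$, which adds $2GR$ to $\Gamma$. The method thus solves polynomially many explicit convex programs.

**Theorem 2** (Smooth and proximal cases) *For $L$-smooth losses, $\tilde{\mathcal O}(n+(n^2LB^2/\epsilon)^{1/3})$ first-order queries suffice. For $G$-Lipschitz losses, $\tilde{\mathcal O}(n+(nGB/\epsilon)^{2/3})$ proximal queries suffice.*

*Proof* Suppose first that all $\zeta$-tangents are valid. We claim that Algorithm 2 returns a point with gap at most $3\Delta/4$. By (4),

$$\Delta/2\le\Phi(x_{\rm in})-l\le\Delta/2+\zeta.$$

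If $P$ becomes empty, then $F^*\ge a_y(x^*)>l$ for some $y$, and the claim follows. Otherwise, consider a serious step. Since $x^+-y=\alpha(z'-z)$ and $a_y(z')\le l$, inequality (4) gives

$$\Phi(x^+)-l\le(1-\alpha)(\Phi(x)-l)+\frac{\alpha\Delta}{16}+\zeta=(1-\alpha)(\Phi(x)-l)+\frac{\alpha\Delta}8.$$

After $\lceil2/\alpha\rceil$ such steps, $\Phi(x)-l\le\frac9{16}e^{-2}\Delta+\frac18\Delta\le\frac14\Delta$. So $\Phi(x)\le\Phi(x_{\rm in})-\Delta/4$, which proves the claim.

Start from $x=0$ and $\Delta=\Lambda R^2/2$. Run phases while $\Delta>\epsilon/2$, multiplying $\Delta$ by $3/4$ after each one.

We next count the steps that are not serious. Such a step replaces $P$ by a subset $P'$ and moves the Steiner point by more than

$$r=\sqrt{\Delta/(8\Lambda\alpha)}\ge r_0:=\sqrt{\epsilon/(16\Lambda)}.$$

For the models $\iota_P$ and $\iota_{P'}$ we have $0\le D\le2\nu R\|\xi\|$. Lemma 1 gives

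$$r\le\rho\,\big(w(P)-w(P')\big)+2R\sqrt d\,e^{-\rho^2/4}.$$

Choose $\rho=\tilde{\mathcal O}(1)$ so that the last term is at most $r_0/2$. The widths decrease from $w$ and stay nonnegative, so a phase has at most $2\rho w/r\le6\rho/\alpha$ such steps. This count holds even if some tangents are invalid.

All phases together need $\tilde{\mathcal O}(1+(\Lambda w^2/\epsilon)^{1/3})$ tangents. Each costs $\tilde{\mathcal O}(n)$ queries by Lemma 4, with total failure probability at most $\epsilon/(8\Lambda R^2)$. Since $\Phi-F^*\le2\Lambda R^2$ on $K$, the final point satisfies $\mathbb E\Phi(x)-F^*\le3\epsilon/4$. Solving (3) at $y=x$ to expected error $\epsilon/4$ gives $\mathbb EF(u)-F^*\le\epsilon$. The first bound follows from $\Lambda=L/n$ and (2).

For Lipschitz losses, put $\gamma=\epsilon/G^2$. One proximal query gives the gradient of $f_i^\gamma$, and a second gives its value. Apply the first bound with accuracy $\epsilon/2$, losses $f_i^\gamma$ and regularizer $h+\iota_K$. These losses are $G^2/\epsilon$-smooth and satisfy $0\le f_i-f_i^\gamma\le\epsilon/2$, which proves the second bound. □

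### 6.3 Lower bounds

We use chains of constraints with a small slack, following Woodworth and Srebro (2016). Here each constraint is hidden both in a random loss and in random coordinates.

**Theorem 3** (Proximal oracle) *There are absolute constants $c_0,C>0$ with the following property. Let $Q\ge n\ge2$ and $d\ge CQ^4B/R$. Every randomized algorithm that makes $Q$ proximal queries has expected gap at least*

$$c_0G\min\Big\{\frac{\sqrt nR}Q,\ \frac BQ,\ \frac{nB}{Q^{3/2}}\Big\}$$

*on some instance with $G$-Lipschitz losses, and at least*

$$c_0L\min\Big\{\frac{nR^2}{Q^2},\ \frac{n^2B^2}{Q^3}\Big\}$$

*on some instance with $L$-smooth losses.*

*Proof* We use a random instance, so we may fix the algorithm's own randomness.

*The instance.* Let $m=\lfloor n/2\rfloor$ and $T=\lceil32Q/m\rceil$. Take $q=\lceil m/T\rceil$ in the Lipschitz case and $q=1$ in the smooth case. Set

$$p=qT,\qquad r=\lceil2p/m\rceil,\qquad c=\min\{B/p,\ R/\sqrt p\},\qquad\tau=c/(8T).$$

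Choose distinct coordinates $\pi(a,t)$ uniformly at random, for $a\le q$ and $t\le T$. Write $y_{a,t}=y_{\pi(a,t)}$, with the convention $y_{a,0}=c$. *Link* $t$ of *chain* $a$ is the constraint

$$v_{a,t}(y):=y_{a,t-1}-y_{a,t}-2\tau\le0.$$

Give each index $i\le2m$ a total of $r$ slots. Place the links with odd $t$ in distinct random slots of the first $m$ indices. Place those with even $t$ in distinct random slots of the next $m$ indices.

Let $C_i$ be the set of points of $K$ that satisfy the links placed at $i$. Take $h=0$ and

$$f_i=G\,\mathrm{dist}(\cdot,C_i)\qquad\text{or}\qquad f_i=\tfrac L2\,\mathrm{dist}(\cdot,C_i)^2.$$

The vector equal to $c$ on the chosen coordinates and zero elsewhere lies in every $C_i$, so $F^*=0$. The oracle returns the subgradient of least norm. Its whole answer is then determined by the projection of the query point onto $C_i$, and we give the algorithm that projection.

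*An idealized run.* Initially no link is *found*. On a query to $i$, each chain whose first unfound link is placed at $i$ has that one link marked as found. The answer is the projection onto the points of $K$ that satisfy the found links at $i$. Call $\pi(a,t)$ *hidden* while link $(a,t)$ is unfound.

By the parity rule, after the marking no chain has its first unfound link at $i$. So the unfound links at $i$ involve only hidden coordinates. If the answer has magnitude at most $\tau$ on all hidden coordinates, it lies in $C_i$ and equals the true projection.

The idealized run does not depend on the hidden coordinates. Conditionally on the slots and on the run so far, each of them is uniform over at least $d-p$ possibilities. A point of $K$ has at most $B/\tau$ entries of magnitude above $\tau$.

Let $y$ be the projection of the output onto $K$. Let $\mathcal E$ be the event that $y$ and all $Q$ answers have magnitude at most $\tau$ on the coordinates hidden at the time. Since $p,T=\mathcal O(Q)$ and $B/\tau\le8TpB/R$, a large enough $C$ gives

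$$\Pr(\mathcal E^c)\le\frac{(Q+1)\,pB}{\tau(d-p)}\le\frac14.$$

On $\mathcal E$, the real and idealized runs coincide.

*Chains advance slowly.* Condition on $\pi$ and on the slots of all links except links $t,\dots,T$ of chain $a$. This determines the idealized run until link $(a,t)$ is found. That link is uniform over at least $mr/2$ free slots, so it sits at any given index with probability at most $2/m$. Hence the probability that it is found within $m/16$ queries of its predecessor (or of the start, if $t=1$) is at most $1/8$.

Completing a chain within $Q\le mT/32$ queries requires at least $T/2$ such short waits. By Markov's inequality, this has probability at most $1/4$. So, for each $a$, with probability at least $1/2$ the event $\mathcal E$ holds and $\pi(a,T)$ stays hidden. In that case

$$\sum_{t=1}^T\big(v_{a,t}(y)\big)_+\ge c-\tau-2T\tau\ge c/2.\tag{8}$$

*The gap.* Let $x$ be the output. Links at the same index involve disjoint coordinates, and $C_i\subseteq K$. Thus

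$$\mathrm{dist}(x,C_i)^2\ge\mathrm{dist}(y,C_i)^2\ge\frac12\sum_{(a,t)\text{ at }i}\big(v_{a,t}(y)\big)_+^2.$$

Combine this with (8). In the Lipschitz case, apply Cauchy–Schwarz to the at most $r$ links at each index. In the smooth case, apply it to the $T$ links of the chain. The results are, respectively,

$$\mathbb EF(x)\ge\frac{Gqc}{4n\sqrt{2r}},\qquad\mathbb EF(x)\ge\frac{Lc^2}{32\,nT}.$$

Since $T=\Theta(Q/n)$, the second inequality is the claimed smooth bound. In the first, $m\le p\le m+T$ and $r\le3p/m$, so

$$\frac{qc}{n\sqrt r}\ge\frac1{\sqrt3\,nT}\min\Big\{B\sqrt{\frac m{m+T}},\ R\sqrt m\Big\}.$$

This is the claimed Lipschitz bound. □

The remaining lower bounds adapt standard arguments.

**Lemma 5** *Consider $G$-Lipschitz losses and $h=\iota_K$.*

1. *With at most $n/12$ proximal queries, the worst-case expected gap is at least $GR/\sqrt{12n}$, even for linear losses.*
2. *With $Q$ first-order queries and $d\ge4Q$, it is at least $\frac G{16}\min\{B/Q,\ R/\sqrt Q\}$.*

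*Proof* Let $\sigma_1,\sigma_2,\dots$ be independent random signs.

For the first part take $f_i(x)=G\sigma_ix_1$. The sum of the queried signs has second moment at most $n/12$, and the other signs have conditional mean zero. So $\mathbb EF(x)\ge-GR/\sqrt{12n}$. The fourth moment of $\sum_i\sigma_i$ is at most $3n^2$, so Hölder's inequality gives $\mathbb E|\sum_i\sigma_i|\ge\sqrt{n/3}$. Hence $\mathbb EF^*\le-GR/\sqrt{3n}$, and the first part follows.

For the second part let every loss equal $G\max_{t\le4Q}(-\sigma_tx_t)$. Then $F^*\le-Gc$, where $c=\min\{B/(4Q),R/\sqrt{4Q}\}$. To answer a query, scan these coordinates by decreasing $|x_t|$, exposing signs until $\sigma_tx_t\le0$. That coordinate attains the maximum and supplies the answer. If there is none, all signs have been exposed.

Each newly exposed sign stops the scan with probability at least $1/2$. So at most $2Q$ signs are exposed in expectation, and with probability at least $1/2$ some sign stays unexposed. The output then has $F(x)\ge0$ with conditional probability at least $1/2$. The expected gap is therefore at least $Gc/4$. □

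**Theorem 4** (Optimal complexity) *Let $n\ge2$. Assume $\epsilon\le GR/(4\sqrt n)$ for Lipschitz losses and $\epsilon\le LR^2$ for smooth losses. In every dimension, the query complexity is at most the corresponding entry in the last column of Table 1, up to logarithmic factors. It is at least a constant times that entry whenever $d\ge C(n+GB/\epsilon)^5$ for Lipschitz losses, or $d\ge C(n+LB^2/\epsilon)^5$ for smooth losses, where $C$ is an absolute constant.*

*Proof* Theorems 1 and 2 give the upper bounds that involve $B$. Those that involve $R$ come from Section 3.1, with regularizer $h+\iota_K$. For the proximal row, apply Katyusha to the envelopes used in the proof of Theorem 2.

Conversely, suppose that $Q$ queries suffice. The first part of Lemma 5 gives $Q>n/12$. It also covers the smooth case, because linear losses of any slope are $L$-smooth. We may assume that $Q$ is below the table entry. The dimension conditions then allow us to apply Theorem 3, or the second part of Lemma 5, with $\max\{Q,n\}\le12Q$ queries. Solving the resulting inequality for $Q$ gives the minimum in each row. □

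## 7 Applications

The elastic-net penalty used by Liu et al. (2019) is strongly convex and promotes exact zeros. Our bounds exploit both properties.

**Corollary 1** *Suppose that $h$ is $\mu$-strongly convex, that $x^*$ has at most $s$ nonzero entries, and that $\mu$, $s$ and a bound on the initial gap are known. An $\epsilon$-optimal point can be found with high probability using*

$$\tilde{\mathcal O}\Big(n+G\sqrt{\frac s{\mu\epsilon}}\Big)\qquad\text{or}\qquad\tilde{\mathcal O}\Big(n+\Big(\frac{n^2sL}\mu\Big)^{1/3}\Big)$$

*first-order queries, for $G$-Lipschitz or $L$-smooth losses respectively.*

*Proof* Suppose that $F(x)-F^*\le\Delta$, so that $\|x-x^*\|\le\sqrt{2\Delta/\mu}$. Let $x'$ keep the $s$ entries of $x$ of largest magnitude. Then $\|x'-x\|\le\|x^*-x\|$, and $x^*-x'$ has at most $2s$ nonzero entries. After moving the origin to $x'$, we may take $R=\sqrt{8\Delta/\mu}$ and $B=\sqrt{2s}\,R$.

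Apply Theorem 1 or 2 with accuracy $\Delta/4$. A run reaches gap $\Delta/2$ with probability at least $1/2$. Evaluating $F$ costs $n$ queries, so we can keep the best of logarithmically many runs. Halve $\Delta$ and repeat until $\Delta\le\epsilon$. □

### 7.1 Sparse SVMs

Accelerated proximal methods need $\tilde{\mathcal O}(n+G\sqrt{n/(\mu\epsilon)})$ queries (Shalev-Shwartz and Zhang 2014). Corollary 1 replaces the $n$ under the root by $s$ and uses no proximal operator of a loss.

This matters most when queries are expensive. A binary hinge loss is cheap to evaluate, but in a structured SVM each subgradient requires solving a combinatorial inference problem. The standard bound there is of order $n+G^2/(\mu\epsilon)$ inference calls (Lacoste-Julien et al. 2013).

### 7.2 Smooth losses with $\ell_1\ell_2$ regularization

With $\kappa=L/\mu$, the usual accelerated bound is $\tilde{\mathcal O}(n+\sqrt{n\kappa})$. Corollary 1 depends on $\kappa^{1/3}$ and is smaller, up to logarithmic factors, when $\kappa>ns^2$. We do not claim that Corollary 1 is optimal under exact sparsity, since Theorem 4 concerns the $\ell_1$ bound.

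## 8 Conclusion

We determined the high-dimensional query complexity of regularized risk minimization under an $\ell_1$ bound on the solution, up to logarithmic factors. Variance reduction works for non-smooth losses with subgradients alone, once the error of the table is measured by its values at the solution. The proximal operators of the losses give a polynomial saving only when $n<B^2/R^2$ or $\epsilon<GB/n^2$. Whether these rates can be attained with iterations as cheap as those of SAGA remains open.

## References

Abernethy, J., Lee, C., Sinha, A., & Tewari, A. (2014). Online linear optimization via smoothing. *COLT*.

Agarwal, N., Kakade, S., Kidambi, R., Lee, Y. T., Netrapalli, P., & Sidford, A. (2017). Leverage score sampling for faster accelerated regression and ERM. arXiv:1711.08426.

Allen-Zhu, Z. (2017). Katyusha: The first direct acceleration of stochastic gradient methods. *STOC*.

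Arora, S., Hazan, E., & Kale, S. (2012). The multiplicative weights update method: A meta-algorithm and applications. *Theory of Computing*, 8.

Bubeck, S., Klartag, B., Lee, Y. T., Li, Y., & Sellke, M. (2020). Chasing nested convex bodies nearly optimally. *SODA*.

Bullins, B., Guzmán, C., Martínez-Rubio, D., & Molina, M. (2026). The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687.

Defazio, A. (2016). A simple practical accelerated method for finite sums. *NeurIPS*.

Defazio, A., Bach, F., & Lacoste-Julien, S. (2014). SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. *NeurIPS*.

Guzmán, C. (2015). Open problem: The oracle complexity of smooth convex optimization in nonstandard settings. *COLT*.

Lacoste-Julien, S., Jaggi, M., Schmidt, M., & Pletscher, P. (2013). Block-coordinate Frank-Wolfe optimization for structural SVMs. *ICML*.

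Lan, G. (2015). Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Mathematical Programming*, 149.

Lin, H., Mairal, J., & Harchaoui, Z. (2015). A universal catalyst for first-order optimization. *NeurIPS*.

Liu, J., Xu, L., Shen, S., & Ling, Q. (2019). An accelerated variance reducing stochastic method with Douglas-Rachford splitting. *Machine Learning*. doi:10.1007/s10994-019-05785-3.

Mairal, J. (2015). Incremental majorization-minimization optimization with application to large-scale machine learning. *SIAM Journal on Optimization*, 25(2).

Rakhlin, A., & Sridharan, K. (2013). Online learning with predictable sequences. *COLT*.

Sellke, M. (2020). Chasing convex bodies optimally. *SODA*.

Shalev-Shwartz, S., & Zhang, T. (2014). Accelerated proximal stochastic dual coordinate ascent for regularized loss minimization. *ICML*.

Woodworth, B., & Srebro, N. (2016). Tight complexity bounds for optimizing composite objectives. *NeurIPS*.

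Xiao, L. (2010). Dual averaging methods for regularized stochastic learning and online optimization. *Journal of Machine Learning Research*, 11.

Xiao, L., & Zhang, T. (2014). A proximal stochastic gradient method with progressive variance reduction. *SIAM Journal on Optimization*, 24(4).
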